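# Dominant paths and near-optimal WLAN deployment in randomly perturbed buildings

Claude

*Autonomous unpublished manuscript*

We study the finite-difference Helmholtz model of indoor propagation when the permittivity of each cell carries an independent random error of bounded density. We prove that, in every floor plan and with high probability, path loss is a metric whose distances are attained along paths of the floor, up to an additive error. This error is $O(\log d)$ for $d$ cells if the coefficients and the density are polynomially bounded. For scaled rectilinear plans made of air and one absorbing material, and for very small errors, we identify the metric: to leading order, it is the multi-wall formula minimized over paths. We also give a polynomial-time approximation scheme for the joint choice of access points, client associations and channels in every perturbed floor plan, with boundedly many channels and clients per access point. It approximates the savings over the empty deployment. Its benchmark is the best deployment with a fade margin of an $\varepsilon$ fraction of the link budget, or of order $\log d$ if this is larger.

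## 1 Introduction

Planning an indoor Wireless Local Area Network (WLAN) requires a prediction of the signal between any two points, followed by a choice of Access Points (APs) and channels. Oustry, Le Tilly, Clausen, D'Ambrosio and Liberti [1] integrate the two phases. They simulate the Helmholtz equation and pass the gains to a binary linear program, the OPTIMAL WLAN DEPLOYMENT (OWLD) problem. Their optimization phase treats these gains as arbitrary numbers. This article asks what structure the wave equation gives to the gains, and whether an algorithm can use it.

### 1.1 Propagation models in network planning

Three families of models concern us.

- The *multi-wall model* [2] adds a calibrated loss for each wall between emitter and receiver.
- The *dominant path model* [3, 4] charges losses along a single best path, which may bend around obstacles.
- *Finite-difference models* [1, 5] solve the wave equation, and so add up all paths with their phases.

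The first two families are empirical. The third allows exact cancellations, so its losses need not obey any shortest-path rule.

### 1.2 The state of the art

#### 1.2.1 Optimization under interference constraints

When gains are a power of the Euclidean distance, selecting a largest set of compatible links admits constant-factor approximations [6, 7]. Such guarantees survive random shadowing of the geometric gains [9]. With arbitrary gains, the problem contains MAXIMUM INDEPENDENT SET [6], and a fade margin does not help. Bodlaender and Halldórsson [8] interpolate between these cases through a metricity parameter, on which the approximation ratio depends exponentially in general. We know of no published guarantee derived from the wave equation.

#### 1.2.2 Bounds on Green's functions

Upper bounds on the field are classical [10, 11]. Lower bounds are delicate because of cancellations, even on a strip [12]. For positive Green's functions, the Markov property turns the logarithm into a distance [13], but this argument does not apply to waves.

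### 1.3 Positioning of this article

Permittivities are never known exactly. In the spirit of smoothed analysis [15], we let an adversary draw the building and then perturb each cell at random. We obtain three results.

- **Dominant paths (Theorem 2).** In every floor plan, with high probability, path loss is a metric attained along grid paths, up to a logarithmic additive error.
- **The multi-wall law (Theorem 4).** Scale a rectilinear two-material plan to $N\times N$ cells, with errors of size between $e^{-N^{1/4}}$ and $N^{-6}$. With high probability, every loss equals the multi-wall loss of the best path up to $o(N)$. The attenuation of the wall is an explicit function of its material.
- **Deployment (Theorem 9).** For boundedly many channels and clients per AP, the savings of the full OWLD problem can be approximated within $1-\varepsilon$ in polynomial time, in every perturbed floor plan. The output is exactly feasible. It is compared with the best deployment that keeps a fade margin.

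These results are asymptotic. They are informative when losses and link budgets are large compared with the logarithmic error, whose constant we have not optimized. They concern the discrete model of [1], not the continuous equation.

The single-cell resolvent formula and the cut identity that we use are standard in localization theory [14]. The algorithm builds on Baker's layering [16], on portals as in [17], and on the tripod partitions of [19]. Related planar structure for string graphs appears in [18].

### 1.4 Outline

Section 2 proves the existence of dominant paths, and Section 3 derives the multi-wall law. Section 4 formulates the deployment problem, and Section 5 solves it. These last two sections do not depend on Section 3.

## 2 Path loss in a perturbed building

### 2.1 The model

Let $\Omega$ be a rectangular grid with $d$ cells and both sides at least 2. Write $y\sim z$ for adjacent cells, and let $U$ be the adjacency matrix. The simulator of [1] gives cell $k$ the coefficient $a_k=\beta^2n_k^2-4-\mathrm{i}h^2\omega_c\alpha_k$. Here $n_k$ is the refractive index, $\alpha_k$ is the absorption, and $\beta,h,\omega_c$ are constants. We add an error $X_k$ to the permittivity term and set

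$$A=U+\operatorname{diag}(a_k+X_k),\qquad G=A^{-1},\qquad L(i,k)=-\log|G_{ik}|.$$

The matrix $G$ is symmetric, and $L$ is the *path loss*. As in [1], an emitter $i$ of power $P_i$ delivers $p_{ik}=P_i|G_{ik}|$ at $k$. Using $|G_{ik}|^2$ instead would simply double all losses.

**Assumption 1.** *The $a_k$ are complex numbers with $|a_k|\le M$, where $M\ge2$. The $X_k$ are independent, take values in $[-1,1]$, and have densities at most $1/\sigma$, where $\sigma\le1$.*

For $S\subset\Omega$, let $G^S$ be the inverse of $A$ with the rows and columns of $S$ deleted, extended by zeros. Every principal minor of $A$ is a nonzero polynomial in $X$, so these inverses exist almost surely. For $y\notin S$, the Schur complement formula gives

$$G^S_{ik}=G^{S\cup\{y\}}_{ik}+\frac{G^S_{iy}G^S_{yk}}{G^S_{yy}},\qquad \frac1{G^S_{yy}}=a_y+X_y-\sum_{z,z'\sim y}G^{S\cup\{y\}}_{zz'}.\tag{1}$$

Moreover, the ratios $v_i=G^S_{iy}/G^S_{yy}$ do not depend on $X_y$. Indeed $v_y=1$, and $v_i=-\sum_{z\sim y}G^{S\cup\{y\}}_{iz}$ for $i\neq y$.

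### 2.2 A triangle inequality for waves

The uncertainty on a single cell $y$ prevents the other routes from cancelling the route through $y$.

**Proposition 1.** *Under Assumption 1, for all $S$, all $i,y,k\notin S$ (not necessarily distinct) and all $t>0$,*

$$\mathbb P\big(|G^S_{ik}|<t\,|G^S_{iy}|\,|G^S_{yk}|\big)\le 8t/\sigma .$$

*Proof.* Condition on all errors except $X_y$. Then $x=1/G^S_{yy}$ equals $X_y$ plus a constant. If $v_iv_k=0$, the event is empty. Otherwise (1) gives

$$\frac{G^S_{ik}}{G^S_{iy}G^S_{yk}}=x(1+cx),\qquad c=\frac{G^{S\cup\{y\}}_{ik}}{v_iv_k},$$

and $c$ does not depend on $X_y$. If $|1+cx|\ge\frac12$, this ratio has modulus at least $|x|/2$. If not, then $|cx|\ge\frac12$, and the modulus is at least $|x+1/c|/2$. The event thus confines $X_y$ to two intervals of length at most $4t$. □

### 2.3 Dominant paths

Fix $\delta\in(0,\frac12]$. For a sufficiently large absolute constant $C_0$, put

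$$\Delta=C_0\log\frac{dM}{\sigma\delta},\qquad D(i,k)=L(i,k)+\frac\Delta3\ \ (i\ne k),\qquad D(i,i)=0 .$$

**Theorem 2.** *Under Assumption 1, the following hold simultaneously with probability at least $1-\delta$.*

1. *$D$ is a metric on $\Omega$, and $|D-L|\le\Delta$.*
2. *$D(y,z)\le\Delta$ whenever $y\sim z$.*
3. *Any two cells $i,k$ are joined by a grid path all of whose cells $y$ satisfy*
$$D(i,y)+D(y,k)\le D(i,k)+\Delta.\tag{2}$$

We call such a path *dominant*. It can be found by a graph search among the cells satisfying (2).

*Proof.* Let $\mathcal S$ consist of the subsets of the neighborhood of a cell, so that $|\mathcal S|\le16d$. Put $t=\sigma\delta/(128d^4)$. By Proposition 1, with probability at least $1-\delta$,

$$|G^S_{ik}|\ge t\,|G^S_{iy}|\,|G^S_{yk}|\qquad\text{for all }S\in\mathcal S\text{ and }i,y,k\notin S.\tag{3}$$

We work on this event.

1. *All entries are bounded.* Taking $i=y=k$ in (3) gives $|G^S_{yy}|\le1/t$. Taking $i=k$ then gives $|G^S_{iy}|\le1/t$. By (1), whenever $y\notin S$ and $S\cup\{y\}\in\mathcal S$,
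$$|G^S_{yy}|\ge(M+1+16/t)^{-1}\ge\mu:=t/(18M).$$
In particular $|G_{yy}|\ge\mu$ for every $y$.

2. *Neighbors are well coupled.* Let $y\sim z$, and let $S$ be the set of the other neighbors of $y$. The equation at $y$ reads $(a_y+X_y)G^S_{yz}+G^S_{zz}=0$, so $|G^S_{yz}|\ge\mu/(M+1)$. By (1), (3) and step 1, deleting one more cell of $S$ multiplies the modulus of the $(y,z)$ entry by at most $1+1/(t\mu)\le2/(t\mu)$. Since $|S|\le3$,
$$|G_{yz}|\ge(t\mu/2)^3\,\mu/(M+1).$$

3. *The metric.* Put $\lambda=\Delta/6$. For $C_0$ large, we have shown that $L\ge-\lambda$, that $L\le\lambda$ on equal or adjacent cells, and that $L(i,k)\le L(i,y)+L(y,k)+\lambda$. Since $D=L+2\lambda$ off the diagonal, items 1 and 2 follow. Adjacent cells even satisfy $D\le3\lambda$.

4. *The path.* Let $S$ be the connected component of $i$ among the cells satisfying (2), and suppose that $k\notin S$. The $(i,k)$ entry of the identity $\mathbf 1_SG-G\mathbf 1_S=G(A\mathbf 1_S-\mathbf 1_SA)G$ is
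$$G_{ik}=\sum_{y\sim z}G_{iy}\big(\mathbf 1_S(z)-\mathbf 1_S(y)\big)G_{zk}.$$
This sum has at most $4d\le e^\lambda$ terms. Some adjacent cells $y,z$, exactly one of which is in $S$, therefore satisfy $L(i,y)+L(z,k)\le L(i,k)+\lambda$. Hence $D(i,y)+D(z,k)\le D(i,k)+3\lambda$. As $D(y,z)\le3\lambda$, both $y$ and $z$ satisfy (2). This contradicts the definition of $S$. □

With other constants, the proof also covers three-dimensional grids. In the plane, it limits how well two signals can cross.

**Corollary 3.** *On the event of Theorem 2, if $i,i',j,j'$ lie in this cyclic order on the boundary of $\Omega$, then*

$$L(i,j')+L(i',j)\le L(i,j)+L(i',j')+6\Delta .$$

*Proof.* Dominant paths from $i$ to $j$ and from $i'$ to $j'$ share a cell. Apply (2) and the triangle inequality at that cell. □

The perturbation is needed. Give the cells $i,y,k,y'$ of a $2\times2$ grid, in cyclic order, the coefficients $1,1,1,-1$. Without errors, $|G_{iy}|=|G_{yk}|=1$ and $G_{ik}=0$. With errors of size $\sigma$, we have $G_{ik}=O(\sigma)$, so $\Delta$ must grow like $\log(1/\sigma)$.

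## 3 The multi-wall law

### 3.1 Statement

**Assumption 2.** *The unit square is tiled by finitely many axis-parallel rectangles of air or wall, and no air rectangle touches its boundary. This fixed plan is scaled to an $N\times N$ grid. Air cells have coefficient $a_0\in(-4,0)$, and wall cells have coefficient $a_1$ with $\operatorname{Im}a_1<0$. The errors are independent and uniform on $[-\sigma,\sigma]$, with $e^{-N^{1/4}}\le\sigma\le N^{-6}$.*

The experiments of [1] have $a_0=-3$. Throughout this section $N$ is large. The constants $C,c>0$ depend only on the plan and its materials, unless a subscript says otherwise.

Consider the closed set

$$\mathcal A=\{\operatorname{Im}\zeta:\ \zeta\in\mathbb C^2,\ a_1+2\cos\zeta_1+2\cos\zeta_2=0\}.$$

It is the amoeba of a Laurent polynomial, so the components of its complement are convex [20, Ch. 6, §1]. Let $\Xi$ be the closure of the component containing $0$. It is symmetric in each coordinate. It is also bounded, since $\mathcal A$ meets both axes. The *wall norm* is

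$$\|x\|=\max_{\xi\in\Xi}\,\xi\cdot x .$$

For example, a wall crossed perpendicularly costs $\min_{t\in\mathbb R}|\operatorname{Im}\arccos(-a_1/2-\cos t)|$ per cell.

A *room* is the set of cells of a connected component of the union of the closed air rectangles. Write $\|Z-Z'\|$ for the smallest distance between two sets of cells. The *multi-wall loss* is

$$W(i,k)=\min\big(\|i-Z_1\|+\|Z_1-Z_2\|+\dots+\|Z_m-k\|\big),$$

where the minimum is over all sequences of rooms. The empty sequence contributes $\|i-k\|$.

**Theorem 4.** *Under Assumption 2, with probability at least $1-1/N$,*

$$\max_{i,k\in\Omega}|L(i,k)-W(i,k)|=o(N).$$

### 3.2 Upper bounds on the field

We start with a quantitative version of the invertibility result of [1].

**Proposition 5.** *For any arrangement of the two materials in which all boundary cells are wall, and for all $|X_k|\le N^{-6}$, we have $\|G\|_2\le CN^4$.*

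*Proof.* Take $v\in\mathbb C^\Omega$, and let $v_{\rm w}$ be its restriction to the walls. The imaginary part of $v^*Av$ gives $\|v_{\rm w}\|_2^2\le C\|v\|_2\|Av\|_2$.

Extend $v$ by zero, and let $H$ be the adjacency operator of $\mathbb Z^2$ plus $a_0$. Since the boundary cells are wall,

$$\|Hv\|_2\le\|Av\|_2+C\|v_{\rm w}\|_2+N^{-6}\|v\|_2.$$

The Fourier transform of $v$ is bounded by $N\|v\|_2$. The set where $|a_0+2\cos t_1+2\cos t_2|\le\tau$ has measure at most $C\tau$, because $0$ is a regular value of this function. Plancherel's identity with $\tau=c/N^2$ thus gives $\|v\|_2\le CN^2\|Hv\|_2$. The three inequalities imply $\|v\|_2\le CN^4\|Av\|_2$. □

Fix a small $\eta>0$, and let $g=(U+a_1I+\operatorname{diag}X)^{-1}$ be the Green's matrix of the building filled with wall. We claim that

$$|g_{yz}|\le C_\eta\, e^{-(1-\eta)\|y-z\|}.\tag{4}$$

On $\mathbb Z^2$ and without errors, shifting the Fourier integral within $(1-\eta/4)\Xi$ gives this bound with $\eta/4$ in place of $\eta$. The method of images transfers it to $\Omega$ with $\eta/2$, since each image of $z$ is at least as far from $y$ as $z$ is, in each coordinate. Finally, as $\sigma\to0$, the Neumann series in $X$ converges in the submultiplicative norm $\max_y\sum_z|B_{yz}|e^{(1-\eta)\|y-z\|}$. This proves (4).

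With $b=a_1-a_0$, the resolvent identity reads

$$G=g+b\,g\,\mathbf 1_{\rm air}\,G.\tag{5}$$

**Proposition 6.** *For all $i,k$, we have $|G_{ik}|\le N^{10}e^{-(1-2\eta)W(i,k)}$.*

*Proof.* For a room $Z$, let $\Gamma$ be the Green's matrix obtained by filling all other rooms with wall. Then $\Gamma=g+b\,\Gamma\mathbf 1_Zg$. By (4) and Proposition 5, $|\Gamma_{yx}|\le N^7e^{-(1-\eta)\|Z-x\|}$ for $y\in Z$.

Put $E_Z=\max_{y\in Z}|G_{yk}|$. The identity $G=\Gamma+b\,\Gamma\mathbf 1_{{\rm air}\setminus Z}G$ gives

$$E_Z\le N^7e^{-(1-\eta)\|Z-k\|}+N^{10}\max_{Z'\ne Z}e^{-(1-\eta)\|Z-Z'\|}E_{Z'} .$$

The function $W(\cdot,k)$ is constant on each room, and $W(Z,k)\le\|Z-Z'\|+W(Z',k)$. Distinct rooms satisfy $\|Z-Z'\|\ge cN$. Hence $E=\max_ZE_Ze^{(1-2\eta)W(Z,k)}$ obeys $E\le N^7+N^{10}e^{-c\eta N}E$, so $E\le2N^7$. Inserting this bound and (4) in (5) concludes the proof. □

### 3.3 Lower bounds on the field

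We work on the event of Theorem 2 with $\delta=1/N$. Then $\Delta\le C\log(1/\sigma)\le CN^{1/4}$. Put $w=\lceil N^{3/5}\rceil$, so that $O(w)$ grid steps cost $O(w\Delta)=o(N)$ in the metric $D$.

Let $S$ be a set of non-boundary cells of a single material, and let $u$ solve the unperturbed equation of that material on $\mathbb Z^2$. Applying $G$ to $A(\mathbf 1_Su)$ gives, for $y\in S$,

$$u(y)=\sum_{x\in S}G_{yx}X_xu(x)+\sum_{x\in S,\ x'\notin S,\ x\sim x'}\big(G_{yx'}u(x)-G_{yx}u(x')\big).\tag{6}$$

**Proposition 7.** *Every room has $D$-diameter $o(N)$.*

*Proof.* It suffices to prove $D(z,z')\le Cw\Delta$ for two cells on the same row of an air rectangle, both more than $w$ steps from its sides. Columns are symmetric, and a room consists of boundedly many rectangles.

Let $S$ be the rectangle of half-height $w$ whose middle row runs from $z$ to $z'$. Take $y$ on this row as the origin. Near $t=0$, the equation $a_0+2\cos\kappa+2\cos t=0$ has a real, smooth and even solution $\kappa(t)$. Choose a smooth compactly supported $\chi\ge0$ of integral 1, and define the beam

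$$u(p,q)=\int\chi(t)\exp\!\big(\mathrm i\kappa(t/\sqrt N)\,p+\mathrm it\,q/\sqrt N\big)\,dt .$$

It solves the air equation, with $u(y)=1$ and $|u|\le1$. For $|p|\le N$, every derivative in $t$ of $\kappa(t/\sqrt N)p$ is bounded on the support of $\chi$, because $\kappa'(0)=0$. Sixty integrations by parts give $|u|\le CN^{-6}$ for $|q|\ge w$.

By Proposition 5, the first sum in (6) and the horizontal sides of $S$ contribute $O(1/N)$. Some cell $x$ along a vertical side therefore has $|G_{yx}|\ge c/w$. It follows that $y$ is within $D$-distance $Cw\Delta$ of $z$ or of $z'$.

Now move $y$ from $z$ to $z'$. We meet two consecutive cells, the first close to $z$ and the second close to $z'$. The triangle inequality concludes. □

**Proposition 8.** *Any two cells $y,z$ of a wall rectangle satisfy $D(y,z)\le\|y-z\|+C\sqrt\eta\,N+o(N)$.*

*Proof.* Put $r=\lceil\eta^{-1/2}\log(1/\sigma)\rceil=O_\eta(N^{1/4})$.

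1. *One step.* Let $y$ be at least $w/2$ cells from the sides of the rectangle, and let $S$ be the square of radius $r$ around $y$. By (4), (5) and Proposition 5, on $S$ and its neighbors,
$$|G_{yx}|\le C_\eta e^{-(1-\eta)\|x-y\|}+N^7e^{-cw}\le 2C_\eta e^{-(1-\eta)\|x-y\|}.\tag{7}$$
Take any $\xi\in\partial\Xi$. Since $\partial\Xi\subset\mathcal A$, the wall equation has a plane-wave solution with $|u(x)|=e^{\xi\cdot(x-y)}$. For this $u$, the first sum in (6) is at most $C_\eta\sigma r^2e^{C\eta r}$, which is $o(1)$ when $\eta$ is small. So some $x$ with $|x-y|_\infty\in\{r,r+1\}$ satisfies $|G_{yx}|e^{\xi\cdot(x-y)}\ge c/r$. Using (7) and $\Delta\le C\sqrt\eta\,r$, we obtain
$$\xi\cdot(x-y)\ge cr,\qquad D(y,x)\le(1+C\sqrt\eta)\,\xi\cdot(x-y).\tag{8}$$

2. *Steering.* Choose a norm $\nu$, of class $C^2$ away from $0$, with $\|\cdot\|\le\nu\le(1+\eta)\|\cdot\|$. Let $y,z$ be at least $w$ cells from the sides, with $|y-z|\le c'w$ for a small constant $c'$. The vector $\xi'=\nabla\nu(z-y)$ satisfies $\xi'\cdot(z-y)\ge\|z-y\|$, so it is not interior to $\Xi$. Apply step 1 with the point $\xi\in\partial\Xi$ on the segment $[0,\xi']$. If $|z-y|\ge C'_\eta r$ with $C'_\eta$ large, Taylor's formula and (8) give
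$$\nu(z-y)-\nu(z-x)\ge\xi'\cdot(x-y)-C_\eta\frac{r^2}{|z-y|}\ge(1-\eta)\,\xi\cdot(x-y).$$
Repeat from $x$. As $\nu(z-\cdot)$ decreases, the iterates stay within $w/2$ cells of $z$. Once they are within $C'_\eta r$ of $z$, finish by grid steps, at cost $O_\eta(r\Delta)=o(w)$. Summing (8) gives $D(y,z)\le(1+C\sqrt\eta)\|y-z\|+o(w)$.

3. *General cells.* Move both cells $O(w)$ steps inwards, cut the segment between them into $O(N/w)$ short pieces, and apply step 2 to each piece. □

*Proof of Theorem 4.* Since $W\le CN$, Proposition 6 gives $L\ge W-C\eta N-o(N)$.

Conversely, a segment crosses boundedly many rectangles. Propositions 7 and 8 thus give $D(y,z)\le\|y-z\|+C\sqrt\eta N+o(N)$ for all $y,z$. Some optimal sequence for $W$ visits each room at most once. Proposition 7 and the triangle inequality then give $L\le W+C\sqrt\eta N+o(N)$. As $\eta$ is arbitrary, the theorem follows. □

## 4 The deployment problem

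We return to an arbitrary floor plan under Assumption 1.

### 4.1 Formulation

We restate the OWLD problem of [1] in terms of clusters.

**Parameters.** There are clients $I$, candidate APs $J$ and channels $\mathcal C$. The elements of $V=I\cup J$ are called devices. Client $i$ has demands $u_i,d_i$, which require signal-to-interference-plus-noise ratios $\tau_i^u=2^{u_i}-1$ and $\tau_i^d=2^{d_i}-1$. An AP $j$ has cost $c_j\ge0$ and capacity $\gamma$. Unserved demand costs $\rho$ per unit. The ambient noise is $\theta=e^{-R}\le1$, and we call $R$ the *link budget*.

**Decisions.** A *cluster* consists of an AP, a channel, and a nonempty set of clients with total demand at most $\gamma$. Each of these clients forms a *link* with the AP. A *deployment* is a set of clusters sharing no device. Two devices are *rivals* if they belong to different clusters on the same channel.

**Constraints.** A deployment has *margin* $m$ if every link $(i,j)$ satisfies

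$$\theta+\sum_{k\text{ rival of }i}p_{ki}\le e^{-m}\,\frac{p_{ji}}{\tau_i^d},\qquad \theta+\sum_{k\text{ rival of }j}p_{kj}\le e^{-m}\,\frac{p_{ij}}{\tau_i^u}.\tag{9}$$

It is *feasible* if it has margin $0$. This is the interference condition of [1].

**Objective.** The *savings* of a deployment are $\rho$ times its served demand, minus its AP costs. They equal the cost of the empty deployment minus the objective of [1]. Both criteria have the same optima, but our approximation ratio refers to the savings.

**Assumption 3.** *Each cell holds at most one client and one candidate. The powers $P_k$ and the ratios $\tau_i^u,\tau_i^d$ lie in $[1/M,M]$. A cluster has at most $s$ clients.*

In the experiments of [1], $s=8$ and $|\mathcal C|=3$.

**Theorem 9.** *Suppose that the event of Theorem 2 holds, and let $\varepsilon\in(0,\frac12]$. Given $\Delta$, the losses between all cells, and any instance satisfying Assumption 3, one can compute a feasible deployment whose savings are at least $1-\varepsilon$ times those of every deployment with margin $\max(\varepsilon R,30\Delta)$. The number of arithmetic operations is*

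$$d^{\,O(|\mathcal C|\,(s+\log(1/\varepsilon))/\varepsilon^2)}.$$

The algorithm sees the perturbed building. The devices, costs and demands may be chosen after the perturbation.

### 4.2 From interference to distances

For a device $x$ in a cluster, let $\ell(x)$ be the largest $D$-length of a link containing $x$. A deployment is *$m$-separated* if, for each of its devices $x$,

$$\ell(x)\le R-m\qquad\text{and}\qquad D(x,x')\ge\ell(x)+m\ \text{ for every rival }x'.$$

**Proposition 10.** *A deployment with margin $m$ is $(m-3\Delta)$-separated. A $3\Delta$-separated deployment is feasible.*

*Proof.* We may assume that $e^\Delta\ge(2d+1)M^3$.

Apply (9) at receiver $x$, on a link of length $\ell(x)$. Its right-hand side is at most $M^2e^{\Delta-m-\ell(x)}$. Its left-hand side is at least $e^{-R}$, and at least $M^{-1}e^{-\Delta-D(x,x')}$ for each rival $x'$. This gives the first claim.

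In a $3\Delta$-separated deployment, the left-hand side at $x$ has at most $2d+1$ terms, each at most $Me^{-2\Delta-\ell(x)}$. For $m=0$, the right-hand side is at least $M^{-2}e^{-\Delta-\ell(x)}$. This gives the second claim. □

Put $T=\max(\varepsilon R/10,3\Delta)$. By Proposition 10, it suffices to compute a $T$-separated deployment that competes with the best $9T$-separated one. We may assume $R\ge9T$, since otherwise the latter is empty.

## 5 Solution algorithm

### 5.1 Decomposing the floor

Fix a cell $o$, and call $f(y)=D(o,y)$ the *height* of $y$.

From each cell $y$ we build a walk $\omega_y$ to $o$. Follow a dominant path from $y$ towards $o$, and stop at $o$ or at the first cell $y'$ with $D(y,y')\ge T$. In the latter case, restart from $y'$. The starting points of these stretches are the *anchors* of the walk.

Each stretch stays within distance $T+\Delta\le2T$ of its anchor. By (2), successive anchors lose at least $T-\Delta\ge T/2$ in height. We obtain the following covering property:

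> (★) The cells of $\omega_y$ whose heights lie in an interval of length $H$ are all within distance $2T$ of a set of at most $2H/T+9$ anchors.

These walks need not form a tree. We therefore check that the tripod argument of [19] works without one.

**Proposition 11.** *In polynomial time, $\Omega$ can be partitioned into parts, each contained in the union of at most three walks $\omega_y$, so that the adjacency graph of the parts has treewidth at most 3.*

*Proof.* Add edges to the grid to obtain a plane triangulation. In this proof, adjacency refers to the triangulation. Start with the part $\{o\}$. We maintain that the parts are connected, and that every component $F$ of unassigned cells touches at most three parts, which are pairwise adjacent.

Take such a component $F$. For $y\in F$, let $\omega'_y$ be the maximal initial piece of $\omega_y$ inside $F$. Color $y$ by the part that the walk enters next. Color each cell outside $F$ and adjacent to $F$ by its own part.

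We claim that some vertex, edge or face incident to $F$ carries all the colors. With one or two colors, this follows from the connectivity of $F$.

Suppose there are three colors. The faces incident to $F$ fill one face of the connected plane graph induced by the three parts. Along the boundary walk of that face, each color occupies a single arc. Otherwise one part would alternate with the union of the other two, which is impossible for disjoint connected sets in the plane. The boundary walk thus has exactly one edge colored $\{1,2\}$. Every edge with an end in $F$ lies on two of the faces incident to $F$. By parity, one of these faces has exactly one edge colored $\{1,2\}$, so it carries all three colors.

The new part is the union of the $\omega'_y$ over those vertices $y$ of this vertex, edge or face that lie in $F$. It is connected, and it touches every part that touches $F$. No remaining component touches four parts, since this would give a $K_5$ minor. The invariant is therefore preserved.

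The earlier neighbors of each new part form a clique of size at most three. Hence the treewidth is at most 3. □

**Proposition 12.** *Let $V'$ be a set of devices whose heights lie in an interval of length $O(R/\varepsilon)$. In polynomial time, one can construct a binary tree of depth $O(\log d)$ with leaf set $V'$, and a set $\Pi_t$ of $O(1/\varepsilon^2)$ cells for each node $t$, with the following property. Let $V_t$ be the set of leaves below $t$. If $x\in V_t$, $x'\in V'\setminus V_t$ and $D(x,x')\le R$, then some $\pi\in\Pi_t$ satisfies*

$$D(x,\pi)+D(\pi,x')\le D(x,x')+5T.\tag{10}$$

We call the cells of $\Pi_t$ *portals*.

*Proof.* A tree decomposition of width $k$ of an $n$-vertex graph can be converted, in polynomial time, into a rooted binary one of depth $O(\log n)$ and width at most $3k+2$ [21]. Apply this to Proposition 11. Each bag then has at most 12 parts, so it is covered by at most 36 walks.

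Assign each device to the highest bag containing its part. For each bag, join the trees of its children, and join the result to a balanced tree on its own devices. Discard empty branches. The depth is $O(\log d)$. If $t$ is a node created for a bag, every grid path from $V_t$ to $V'\setminus V_t$ meets a part of that bag.

For $x,x'$ as in the statement, a dominant path between them stays within distance $R+\Delta\le2R$ of $x$. Its heights thus lie in a fixed interval of length $O(R/\varepsilon)$. Let $\Pi_t$ consist of the anchors that (★) provides for this interval and the walks of the bag. There are $O(R/(\varepsilon T))=O(1/\varepsilon^2)$ of them. The dominant path passes within $2T$ of one of them, and (2) gives (10). □

### 5.2 Dynamic programming

Fix such a set $V'$. We only consider clusters contained in $V'$ whose links have length at most $R-9T$. Define the rounded values

$$\hat D(x,\pi)=T\left\lfloor\frac{\min(D(x,\pi),R)}T\right\rfloor,\qquad \hat\ell(x)=T\left\lceil\frac{\ell(x)}T\right\rceil .$$

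A cluster is *open* at $t$ if it has devices both inside and outside $V_t$. A deployment is *admissible* if it passes two tests.

- (a) At most $|\mathcal C|\,|\Pi_t|$ clusters are open at each node $t$.
- (b) At each node with children $t_1,t_2$, all rivals $x\in V_{t_1}$, $x'\in V_{t_2}$ and all $\pi\in\Pi_{t_1}$ satisfy
$$\hat D(x,\pi)+\hat D(x',\pi)\ge\max\big(\hat\ell(x),\hat\ell(x')\big)+6T .$$

**Proposition 13.** *Every $9T$-separated deployment in $V'$ is admissible. Every admissible deployment is $T$-separated.*

*Proof.* Take a $9T$-separated deployment. A cluster open at $t$ has a link with exactly one end in $V_t$, and (10) assigns a portal to this link. Suppose that links $(i,j)$ and $(i',j')$ of two clusters on the same channel receive the same portal. Then

$$D(i,j')+D(i',j)\le D(i,j)+D(i',j')+10T.$$

Separation gives the opposite inequality with $18T$ in place of $10T$. This contradiction proves (a).

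In (b), the left-hand side is at least $\min(D(x,x'),R)-2T$, hence at least $\max(\ell(x),\ell(x'))+7T$. This proves (b).

Conversely, let $x,x'$ be rivals in an admissible deployment. If $D(x,x')>R$, the separation condition holds because $\ell\le R-9T$. Otherwise, apply (b) at their lowest common ancestor, with the portal given by (10). This yields $D(x,x')\ge\max(\ell(x),\ell(x'))+T$. □

**Proposition 14.** *An admissible deployment of maximum savings can be computed within the time bound of Theorem 9.*

*Proof.* A *partial solution* at $t$ is a set of clusters meeting $V_t$ that uses each device of $V_t$ at most once and passes the tests at $t$ and below. Its clusters contained in $V_t$ are *closed*. Its *signature* has two components:

- the list of its open clusters;
- for each channel, and each portal $\pi$ of $t$, of an ancestor of $t$, or of a sibling of one of these nodes, the minima of $\hat D(x,\pi)$ and of $\hat D(x,\pi)-\hat\ell(x)$ over the devices $x$ of its closed clusters on that channel.

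For each signature, keep a partial solution whose closed clusters have maximum savings. At a leaf, the device is either unused or belongs to one open cluster.

Partial solutions at two siblings can be merged exactly when they agree on the clusters meeting both sides and their union passes the tests at the parent. The signatures determine whether this is so. Indeed, test (b) is checked directly between open clusters. A closed cluster differs from every cluster on the other side, so its devices enter (b) only through the two minima.

The signatures also determine the new signature, since any cluster that closes at the parent is listed explicitly. Partial solutions with equal signatures are therefore interchangeable, and the best entry at the root is optimal.

There are at most $|\mathcal C|\,d^{O(s)}$ clusters, and we may assume $|\mathcal C|\le d$. Each list holds $O(|\mathcal C|/\varepsilon^2)$ clusters. There are $O(|\mathcal C|\log d/\varepsilon^2)$ minima, and each takes $O(R/T)=O(1/\varepsilon)$ values, including $+\infty$. Trying all pairs of signatures at each node gives the stated bound. □

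### 5.3 The complete procedure

Put $q=\lceil1/\varepsilon\rceil$, and let the *band* of a candidate $j$ be $\lfloor f(j)/(3R)\rfloor$.

**Algorithm 1** Procedure **Deploy**

1. For each shift $e\in\{0,\dots,q-1\}$:
   1. Discard the candidates whose band is congruent to $e$ modulo $q$.
   2. Group the other candidates according to the runs of $q-1$ consecutive retained bands.
   3. For each group, let $V'$ consist of its candidates and of the clients within distance $R$ of them. Apply Proposition 14 to $V'$.
   4. Take the union of the resulting deployments.
2. Return the union with the largest savings.

*Proof of Theorem 9.* The heights in each $V'$ span $O(R/\varepsilon)$, so Proposition 14 applies.

Candidates of different groups differ in height by more than $3R$. Devices of different sets $V'$ are therefore more than $R$ apart. By Proposition 13, each union is a $T$-separated deployment. It is feasible by Proposition 10.

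Now take a deployment with margin $10T=\max(\varepsilon R,30\Delta)$. By Proposition 10, it is $9T$-separated. Remove its clusters of negative savings. Each remaining cluster loses its AP for exactly one shift, so some shift loses at most a fraction $1/q\le\varepsilon$ of the savings. For that shift, the surviving clusters of each group form an admissible deployment by Proposition 13. Proposition 14 finds one that is at least as good. □

## 6 Conclusion

Independent errors in the permittivities remove the cancellations that separate the discrete Helmholtz model from a shortest-path model. In every floor plan, losses then follow dominant paths up to a logarithmic error. In scaled two-material plans with very small errors, they follow the multi-wall formula to leading order. This structure yields an approximation scheme for deployment with boundedly many channels and clients per AP, against deployments with a fade margin.

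Several questions remain. Our margin is far larger than those used in practice, and we do not know how far it can be reduced. We have not proved the multi-wall law for errors of fixed small size, nor any of the results for the continuous equation. It would also be useful to measure the actual size of the additive error on simulated office floors.

## References

[1] A. Oustry, M. Le Tilly, T. Clausen, C. D'Ambrosio and L. Liberti, *Optimal deployment of indoor wireless local area networks*, Networks **81** (2023).

[2] A. Motley and J. Keenan, *Personal communication radio coverage in buildings at 900 MHz and 1700 MHz*, Electronics Letters **24** (1988).

[3] G. Wölfle and F. Landstorfer, *Dominant paths for the field strength prediction*, Vehicular Technology Conference, IEEE, 1998.

[4] D. Applegate, A. Archer, D. Johnson, E. Nikolova, M. Thorup and G. Yang, *Wireless coverage prediction via parametric shortest paths*, MobiHoc, ACM, 2018.

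[5] J.-M. Gorce, K. Jaffrès-Runser and G. de la Roche, *Deterministic approach for fast simulations of indoor radio wave propagation*, IEEE Transactions on Antennas and Propagation **55** (2007).

[6] O. Goussevskaia, M. Halldórsson, R. Wattenhofer and E. Welzl, *Capacity of arbitrary wireless networks*, INFOCOM, IEEE, 2009.

[7] T. Kesselheim, *A constant-factor approximation for wireless capacity maximization with power control in the SINR model*, SODA, 2011.

[8] M. Bodlaender and M. Halldórsson, *Beyond geometry: towards fully realistic wireless models*, PODC, 2014, arXiv:1402.5003.

[9] M. Halldórsson and T. Tonoyan, *Wireless link capacity under shadowing and fading*, 2017, arXiv:1706.05269.

[10] J.-M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Communications in Mathematical Physics **34** (1973).

[11] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

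[12] I. Goldsheid and S. Sodin, *Lower bounds on Anderson-localised eigenfunctions on a strip*, 2022, arXiv:2012.03017.

[13] M. Zerner, *Directional decay of the Green's function for a random nonnegative potential on $\mathbb Z^d$*, Annals of Applied Probability **8** (1998).

[14] M. Aizenman and S. Warzel, *Random Operators: Disorder Effects on Quantum Spectra and Dynamics*, American Mathematical Society, 2015.

[15] D. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, Journal of the ACM **51** (2004).

[16] B. Baker, *Approximation algorithms for NP-complete problems on planar graphs*, Journal of the ACM **41** (1994).

[17] E. Fox-Epstein, P. Klein and A. Schild, *Embedding planar graphs into low-treewidth graphs with applications to efficient approximation schemes for metric problems*, SODA, 2019.

[18] H.-C. Chang, J. Conroy, Z. Tan and D. W. Zheng, *O(1)-distortion planar emulators for string graphs*, 2025, arXiv:2510.21700.

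[19] V. Dujmović, G. Joret, P. Micek, P. Morin, T. Ueckerdt and D. Wood, *Planar graphs have bounded queue-number*, Journal of the ACM **67** (2020).

[20] I. Gelfand, M. Kapranov and A. Zelevinsky, *Discriminants, Resultants, and Multidimensional Determinants*, Birkhäuser, 1994.

[21] H. Bodlaender and T. Hagerup, *Parallel algorithms with optimal speedup for bounded treewidth*, SIAM Journal on Computing **27** (1998).
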